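# Higher-Order Transformers with Joins and Pooling Identify Graphs of Bounded Genus or Treewidth Using $O(n\log n)$ Tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse higher-order Transformers keep tokens only for nodes and edges. This makes a layer cheap, but leaves simple planar graphs indistinguishable. Dense higher-order networks identify planar graphs with $n^2$ tokens, and their known exponents grow with the genus or the treewidth. We show that near-linearly many tokens suffice once a sparse network may create tokens by joins, projections, and pooling of connected components. For each fixed $\kappa$, such a network of constant order computes the isomorphism type of every $K_{3,\kappa}$-minor-free graph, and of every graph of treewidth at most $\kappa$, while holding $O(n\log n)$ tokens at all times. This covers the graphs on any fixed surface. The network is deterministic and exactly permutation equivariant, and receives no identifiers, embedding, or decomposition. As in Weisfeiler–Leman analyses, its feature maps are unrestricted. Its depth is polynomial, and the constants are not explicit.

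## 1 Introduction

An order-$k$ equivariant network stores a feature for each of the $n^k$ tuples of nodes [1]. Kim, Oh and Hong [2] proposed higher-order Transformers that store only the tuples present in the input, so that a layer can have linear cost. A fixed token set limits what such a model sees. For example, with constant input features, an 8-cycle and two 4-cycles give each node or edge token the same number of partners in every equality pattern. Their outputs therefore agree at every depth. It is natural to ask whether a network that chooses its own tokens can be both sparse and complete on the graphs that arise from meshes, maps, and most molecules.

For dense networks, completeness is well understood. The $k$-dimensional Weisfeiler–Leman algorithm colors all $k$-tuples. It identifies planar graphs for $k=2$ [3], improving on $k=3$ [4]. It identifies graphs of Euler genus $g$ for $k=4g+3$ [5], graphs of treewidth $\kappa$ for $k=\kappa$ [6], and the graphs of any proper minor-closed class for some $k$ [7]. Sparse variants restrict the tuples or their interactions [8, 9], but to our knowledge they have no completeness guarantee on these classes with near-linearly many tuples. PlanE [10] is complete on planar graphs, using decompositions and canonical codes supplied by an external algorithm.

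The obstacle to sparsity is symmetry. An equivariant network that creates a token must also create all its images under automorphisms. On a toroidal grid, exploring from one starting node means exploring from all $n$. On a complete binary tree, storing one pair of distant leaves means storing $\Omega(n^2)$ pairs.

**Contributions.** We prove that $O(n\log n)$ tokens suffice on $K_{3,\kappa}$-minor-free graphs and on graphs of bounded treewidth. The network has constant order, polynomial depth and unrestricted feature maps, and it may use joins, projections and pooling. The token bound is optimal up to the logarithm, since the input has at least $n$ tokens.

The proof has three steps. First, on any class that excludes a minor, a network can construct *frames* with linearly many tokens. These let it simulate all choices of a starting point without copying the graph. Second, relative to a frame, all large color classes lie behind small canonical separators. Third, deleting edges that can be recovered from other edges leaves a problem of bounded treewidth.

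Several ingredients come from earlier work. The use of a smallest color class, Lemma 1, and the use of that lemma to find complete bipartite minors are due to Grohe, Neuen and Wiebking [11]. Creating nodes for tuples and components follows Deep Weisfeiler Leman [12], which allows polynomially many of them. The frames are motivated by Babai's description of vertex-transitive graphs with an excluded minor [13] and by local-to-global rigidity [14, 15].

## 2 Preliminary

Graphs are finite and simple, with node colors in $\mathbb N$. We write $N(R)$ for the set of neighbors of $R$ outside $R$. For a tuple $\mathbf i$ and a list $\alpha$ of positions, $\mathbf i_\alpha$ is the corresponding tuple of entries.

**Sparse networks.** A state of order $k$ is a set of node tuples of length at most $k$, called *tokens*, each with a feature in $\mathbb N$. The initial tokens are the colored nodes and the edges in both directions. There are four kinds of layers.

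- *Attention.* Each token $\mathbf j$ applies a computable map to its feature and to the multiset of features of the tokens $\mathbf i$ with $\mathbf i_\alpha=\mathbf j_\beta$. Empty lists give global attention. The new feature may delete the token or select it for the next layer.
- *Projection.* Each selected token $\mathbf i$ creates $\mathbf i_\alpha$.
- *Join.* Given two selected sets, each pair with $\mathbf i_\alpha=\mathbf j_\beta$ creates the concatenation $\mathbf i\mathbf j$.
- *Pooling.* Selected tokens of length $2l$ are read as edges between $l$-tuples, with loops allowed. Each connected component gets a new virtual node $z$, and each of its members $\mathbf i$ creates $(\mathbf i,z)$.

All four commute with isomorphisms. Apart from evaluating the feature map, a layer takes near-linear time in the number of tokens before and after it. The last three kinds are additions to the architecture of [2].

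Features can hold flags and a shared program state. For fixed $k$ there are finitely many layer shapes, so a network can run a sequential program by cycling through them with one computable feature map. We describe networks as such programs.

Fix $h\ge3$. A *procedure* is a network that, for some constant $C$, has order at most $C$ and uses at most $Cn$ tokens and $Cn^C$ layers on every $K_{h,h}$-minor-free input with $n$ nodes. There are countably many procedures. The size of a join can be computed by attention beforehand, so a program can enforce these bounds by aborting.

**Equitable partitions.** A partition of the nodes into *classes* is *equitable* if, for all classes $Y,Y'$, the nodes of $Y$ have equally many neighbors in $Y'$. Color refinement computes the coarsest equitable refinement of a coloring.

The *quotient* has the classes as vertices. Two classes are adjacent, or a class has a loop, if the graph has a corresponding edge. The *lift* of a subgraph of the quotient consists of all corresponding nodes and edges. If the subgraph is connected, double counting shows that each component of its lift contains the same positive fraction of each of its classes.

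A *section* of a tree in the quotient chooses one node from each class, adjacent along the edges of the tree. A *random section* starts at a uniform node and repeatedly chooses uniform neighbors. Its node in every class is uniformly distributed.

**Results we use.** A *wall* is a subdivision of a hexagonal grid, taken to be 2-connected.

- **(F1)** There is $a=a(h)\ge1$ such that every $K_{h,h}$-minor-free graph on $n$ nodes has at most $an$ edges [16].
- **(F2)** For $0<\varepsilon<1$, such a graph has a set of at most $\varepsilon n$ nodes whose deletion leaves components of size $O_h(\varepsilon^{-2})$. This follows from the separator theorem [17] by the recursion of [18].
- **(F3)** Every graph of sufficiently large treewidth contains a wall of any prescribed size, and every planar graph is a minor of a large wall [19].
- **(F4)** Let $M$ be a connected, locally finite, vertex-transitive graph of polynomial growth. Then $\operatorname{Aut}(M)$ preserves a partition into finite blocks, on which it induces a finitely generated virtually nilpotent group with finite stabilizers [20]. If the growth is at most quadratic, this group is virtually abelian by the growth formula for nilpotent groups [21].
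- **(F5)** If $H$ is a subgroup and the indices $[H:H\cap gHg^{-1}]$ are uniformly bounded, then some normal subgroup $N$ has $H\cap N$ of finite index in both $H$ and $N$ [22, 23].

## 3 Complete Networks with Near-Linearly Many Tokens

Fix $\kappa\ge3$. Let $\mathcal C$ be either the class of $K_{3,\kappa}$-minor-free graphs or the class of graphs of treewidth at most $\kappa$. Both exclude $K_{h,h}$ for $h=\kappa+1$. By Euler's formula, graphs of Euler genus $g$ exclude $K_{3,2g+3}$.

**Theorem 1.** *There is a sparse network of order $O_\kappa(1)$, with the layers and unrestricted feature maps of Section 2, that outputs the isomorphism type of every $G\in\mathcal C$. On $n\ge2$ nodes it uses $n^{O_\kappa(1)}$ layers and holds $O_\kappa(n\log n)$ tokens at all times.*

**Corollary 1.** *Fix $n$ and a finite set of colors. Every invariant real function on the $n$-node graphs in $\mathcal C$ is computed exactly, within the bounds of Theorem 1, by projections, joins, pooling, and sparse encoder layers $\mathrm{Enc}_{k\to k}$ of [2]. The encoder layers use exact masks, unnormalized unit attention coefficients, and ReLU feedforward maps of unrestricted size.*

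*Proof.* Pad tuples to length $k$ by repeating an entry, with separate channels for each original length. The condition $\mathbf i_\alpha=\mathbf j_\beta$ is a union of equality patterns. Hence an encoder layer can sum over it while copying the token's own feature. Only finitely many features and multisets occur. Encoding features by powers of a large integer makes the sums injective, and a ReLU map interpolates the required update. Selection is done by thresholding a channel. The last layer maps the isomorphism type to the function value. ∎

To separate two given graphs, features of $O(\log n)$ bits suffice: at each layer, renumber the values that occur in the two runs.

### 3.1 Frames

**Proposition 1.** *For every $h$ there are a constant $c$ and a procedure that computes the following on every $K_{h,h}$-minor-free graph:*

1. *a set $X$ of nodes meeting every component;*
2. *a set $\Phi$ of at most $cn$ tokens, called frames, and $c$ permutations of $\Phi$ whose joint orbits correspond bijectively to the components;*
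3. *for each node $v$, a set $p(v)$ of between $1$ and $c$ frames of its component, such that each frame lies in $p(x)$ for at most $c$ nodes $x\in X$.*

*Proof.* See Appendix A.2. ∎

Any set of tokens with a fixed list of permutations has *addresses*. Let $\varphi[j]$ be the $j$-th element found by breadth-first search from $\varphi$, taking the permutations in order. Applying a word in the permutations to all elements takes a sequence of joins with one token per element. We can therefore test whether two words have the same endpoint.

We treat elements with identical search histories together, one group at a time. After polynomially many layers, each element knows the numbered action on its orbit. For any requested $j$, we can then build all pairs $(\varphi,\varphi[j])$ with linearly many tokens.

### 3.2 Small separators around large classes

**Proposition 2.** *For every $c$ there is $s=s(\kappa,c)\ge c$ with the following property. Let a graph in $\mathcal C$ have an equitable partition with designated source classes, each of size at most $c$. Then there are pairwise disjoint and nonadjacent sets of classes, called pockets, such that:*

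1. *no pocket contains a source, and every class of size greater than $s$ lies in a pocket;*
2. *the classes adjacent to any one pocket have total size at most $s$.*

*The pockets are canonically determined by the quotient, the class sizes, and the set of sources.*

*Proof.* See Appendix A.3. ∎

The classes outside the pockets form the *core*.

### 3.3 Redundant edges

**Proposition 3.** *For all $h,s$ there is $r$ with the following property. Let a $K_{h,h}$-minor-free graph have an equitable partition whose quotient contains a wall of size $r$. Suppose every cycle of the wall contains a class of size at most $s$. Then the wall has a cycle $C$, and a class $Y$ on $C$, such that each component of the lift of $C$ contains exactly one node of $Y$.*

*Proof.* See Appendix A.4. ∎

Let $e=YY'$ be an edge of this cycle. Each $y'\in Y'$ is connected to a node of $Y$ in the lift of $C-e$. By the proposition, this node is unique and is the only neighbor of $y'$ in $Y$. Thus the lift of $e$ can be recovered from the lift of $C-e$.

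### 3.4 Proof of Theorem 1

Take $c$ and $s$ from Propositions 1 and 2. A *region* is a connected node set $R$ with $|N(R)|\le s$. Let $H_R$ be the graph on $R\cup N(R)$ formed by the edges that meet $R$. For an ordering $\sigma$ of $N(R)$, the *type* of $(R,\sigma)$ is the isomorphism type of $H_R$, with $N(R)$ labeled by $\sigma$.

The network first decomposes the graph into nested regions. It then computes their types from the bottom up.

**Simulating all roots.** The first regions are the components of $G$. At each level, the regions are the components of the graph induced on the remaining nodes. Apply Proposition 1 to that graph. A *root* of $R$ is a pair $(\sigma,\varphi)$, where $\sigma$ orders $N(R)$ and $\varphi$ is a frame of $R$. There are $O(n)$ roots in total.

A root colors $H_R$ as follows. Nodes of $N(R)$ receive their positions in $\sigma$ as permanent colors. Nodes of $R$ keep their input colors, and each $x\in X\cap R$ also receives the set $\{j:\varphi[j]\in p(x)\}$. We then run $n$ rounds of color refinement, with colors recording their histories.

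The names of the resulting classes depend on the root, but the partition does not. Its classes in $N(R)$ are singletons, and its classes in $X$ have size at most $c$.

All these colorings fit on $O(n)$ tokens. For $\varphi\in p(v)$, the token $(v,\sigma,\varphi)$ stores a list whose $j$-th entry is the color of $v$ under $(\sigma,\varphi[j])$. For an edge $vv'$ in $R$ and $\varphi'\in p(v')$, the token $(v,v',\sigma,\varphi,\varphi')$ finds the address of $\varphi'$ from $\varphi$. It can then translate the list of $v'$ into the indexing used by $\varphi$. Projecting away $\varphi'$ and aggregating over $v'$ performs one round for all roots.

**Access from a root.** For fixed $j,j'$, the pairs with $\varphi[j]=\varphi'$ and $\varphi'[j']=\varphi$ form a partial bijection. Looping over $j,j'$ gives two operations.

First, a root can add up information from all nodes of its region, where $v$ contributes weight $1/|p(v)|$ through each of its frames. In this way it learns its named quotient and the class sizes.

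Second, a root can retrieve a named class of size at most $s$. We join the partial bijection with those tokens $(v,\sigma,\varphi')$ whose $j'$-th entry is the requested name. This creates at most $s$ tokens per root. Roots with identical features make identical requests, and different groups take turns.

**Downward pass.** Apply Proposition 2 to $H_R$, with the classes in $N(R)\cup(X\cap R)$ as sources. The core is independent of the root and contains $X\cap R\ne\varnothing$. Remove its nodes from $R$. Each remaining component lies over a single pocket, so it is again a region. We call it a *child* of $R$.

There are at most $n$ levels. Each node records the level at which it was removed. All other data of a level can be discarded and recomputed later.

**Evaluating a subgraph of the quotient.** Suppose the types of all children are known. Store at each ordered neighborhood the multiset of the types of the children attached there. Every child of $R$ has a neighbor in $R$, so children of different regions are not confused.

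Fix a root and a subgraph $U$ of its quotient. A *piece* is a component of $U$ after deletion of the core classes. Let $\overline U$ be obtained from $U$ by contracting each piece. We claim that if $\overline U$ has bounded treewidth, the root can compute the isomorphism type of the lift of $U$, with named classes, using $O(\log n)$ tokens.

Give each core class of $U$ a variable ranging over the orderings of its nodes. The *factors* are the edges and loops of $U$ on core classes, and the pieces with their attaching edges. A factor involves boundedly many variables. Once these have values, its *label* is the isomorphism type of its lift. Here core nodes are named by class and position, and other nodes by class.

Labels can be computed with boundedly many tokens per root. For an edge or loop, this takes adjacency tests. For a piece, retrieve the at most $s$ nodes adjacent to its pocket and read the child types stored on tuples of these nodes. Children contain no node of $X$. Hence a child's type and the color histories of its neighbors determine all colors inside it. This determines the lift of the pocket, and therefore the label of the piece.

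In a tree decomposition of $\overline U$, replace each contracted piece by its adjacent core classes. The result has bounded width, and the variables of each factor occur together in some bag. Make it binary, with $O(n)$ bags, and assign each factor to one bag.

For each assignment to a bag, compute the lexicographically least attainable list of labels in its subtree, listing the factors in preorder. Given the bag assignment, the two subtrees are independent, so this is a dynamic program with boundedly many tokens per table. Processing the larger subtree first keeps $O(\log n)$ tables alive. The final list is realized by one assignment to all variables. Gluing its labels along the named core nodes reconstructs the lift up to isomorphism. This proves the claim.

**Upward pass.** Start with $U$ equal to the whole quotient. If the treewidth of $\overline U$ exceeds a suitable constant, (F3) gives a wall of the size required by Proposition 3. Expand each contracted piece on the wall into a path or a subdivided claw. This gives a wall in $U$. Pieces are pairwise nonadjacent, so each cycle of this wall contains a core class.

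The wall has bounded treewidth, so the root can compute the type of its lift by the claim. From that type it finds a cycle as in Proposition 3. It records the cycle, deletes the redundant edge from $U$, and repeats.

After $O(n)$ deletions, $\overline U$ has bounded treewidth, and the root computes the type of the lift of $U$. Its feature map then restores the deleted edges in reverse order. This gives the type of $(R,\sigma)$.

At the top level, the multiset of component types determines $G$. There are $O(n)$ roots with $O(\log n)$ tokens each, and $O(n)$ other tokens. All loops have polynomial length and bounded nesting. ∎

## 4 Discussion

On bounded genus and bounded treewidth, completeness and exact equivariance do not force a quadratic token set. The genus or width affects the order and the constants, while the exponent of the token count stays at one.

The theorem has several limits. It bounds tokens, and does not bound feature length or the cost of feature maps. The depth is polynomial, so it gives no near-linear isomorphism algorithm, and it says nothing about training. Pooling is a primitive of the model. The constants come from a compactness argument.

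We have not proved the theorem for every proper minor-closed class. Propositions 1 and 3 hold in that generality. The only missing step is Lemma 7, on which Proposition 2 rests.

## A Appendix: Proofs

### A.1 Two lemmas on sections

The first lemma is a form of the disjoint trees lemma of [11]. We include a proof.

**Lemma 1.** *Let a tree in the quotient of an equitable partition have at most $q\ge1$ leaves, and let all its classes have size at least $N$. Then it has at least $N/(3q)$ disjoint sections. A path has at least $N$.*

*Proof.* A random section avoids any given set of fewer than $N$ nodes with positive probability. The directed form of Menger's theorem gives the claim for paths.

Root the tree at a leaf, and cut it at its branching vertices into at most $2q$ segments. Suppose there are $k$ disjoint sections with $3qk<N$. Let $S_Y$ be the set of nodes they use in $Y$.

For the ends of segments, define good nodes from the leaves upward. A node $v\in Y\setminus S_Y$ is *good* if every segment from $Y$ down to a class $Y'$ has $k+1$ disjoint sections from $S_Y\cup\{v\}$ to $S_{Y'}\cup\{v'\}$, for some good $v'$. Let $\beta_Y$ be the fraction of $Y$ that is not good. At a leaf other than the root, $\beta_Y\le k/N$.

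Fix a segment, and let $B$ consist of the nodes of $Y\setminus S_Y$ that fail on it. There cannot be $k+1$ disjoint sections from $S_Y\cup B$ to the union of $S_{Y'}$ and the good nodes. Otherwise an augmenting path would add one start and one end to the existing $k$ sections, contrary to the definition of $B$. Thus some $k$ nodes meet all such sections. A random section now gives
$$|S_Y\cup B|/|Y|\le\beta_{Y'}+k/N.$$

Summing over leaves and segments bounds the fraction at the root by $3qk/N<1$. Starting from a good node there, we can glue $k+1$ disjoint sections. ∎

A *layered graph* is a graph with an equitable partition whose quotient is a loopless path $Y_0,\dots,Y_l$.

**Lemma 2.** *Let a $K_{h,h}$-minor-free layered graph satisfy $|Y_i|\ge|Y_0|/b$ for all $i$. Suppose each node of $Y_i$, for $i\ge1$, is adjacent to at least $d_i\ge1$ components of the graph on the earlier layers. Then $\sum_i(d_i-1)\le2ab$.*

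*Proof.* Take at least $|Y_0|/b$ disjoint sections. Attach every other node outside $Y_0$ to a neighbor in the preceding layer. This gives a forest with roots $Y_0$.

At layer $i$, the tree of each section is adjacent to $d_i-1$ trees whose roots become connected to its own root exactly at that layer. These neighbors are different for different $i$. Contracting the trees gives $|Y_0|$ nodes and at least $\frac{|Y_0|}{2b}\sum_i(d_i-1)$ edges. Apply (F1). ∎

### A.2 Proof of Proposition 1 (Section 3.1)

All inputs in this subsection are $K_{h,h}$-minor-free, and classes are color classes. A procedure *splits* a graph if it gives different outputs to two nodes of one class. A sequence of graphs is *uniform* if each procedure splits only finitely many of its terms.

**Lemma 3 (compactness).** *Consider a task with a parameter $t$, such that solutions remain valid when $t$ increases and, for each $t$, can be checked by a procedure. Suppose that every uniform sequence of admissible inputs has a subsequence on which one procedure solves the task with one value of $t$. Then some procedure, on every admissible input, either splits it or solves the task with a fixed $t$.*

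*Proof.* Enumerate the procedures as $P_1,P_2,\dots$. Suppose that for every $i$ there is an input that none of $P_1,\dots,P_i$ splits or solves with parameter $i$. These inputs form a uniform sequence that contradicts the hypothesis. Hence, for some $i$, it suffices to run $P_1,\dots,P_i$ and check their outputs. ∎

Our tasks ask for degree bounds, bijectivity and connectivity. These can be checked by attention and pooling.

Statements about a uniform sequence refer to all sufficiently late terms, after passing to subsequences. *Bounded* means bounded along the sequence. We use two consequences of uniformity.

- **(U1)** Anything a procedure computes at nodes is constant on classes. In particular, the coloring is equitable.
- **(U2)** If a procedure computes a nonempty set of tokens whose first entries lie in a class $Y$, then every node of $Y$ occurs. So the set has at least $|Y|$ members.

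One procedure can perform polynomially many such tests and concatenate the outputs. Thus both statements hold simultaneously at all stages of a construction.

**Local limits.** Along a uniform sequence, let a procedure build a graph $B$ of bounded degree whose nodes are the parts of a partition of one class. For each $r$, we also allow a coloring of the pairs at distance at most $r$, computed by a procedure that may depend on $r$.

The isomorphism type of a ball of fixed radius, with finitely many of these colorings, can be computed by a procedure. By (U1), it is the same at all nodes. Each coloring therefore has boundedly many colors, which we rename by rank. Along a diagonal subsequence, all ball types stabilize and define a connected, locally finite *limit* $M$. By König's lemma, $\operatorname{Aut}(M)$ is transitive.

Call $M$ *tame* if $\operatorname{Aut}(M)$ preserves a partition into finite blocks and induces on the blocks a group $\Gamma$ with finite stabilizers.

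A *frame system* for a partition consists of a set of frames, an incidence relation between frames and elements, and boundedly many permutations of the frames. The incidence degrees on both sides must be positive and bounded. The frames incident with each part must form one orbit, with different orbits for different parts.

**Lemma 4.** *If the limit of $B$ is tame, a procedure computes a frame system for the components of $B$. If $\Gamma$ is finitely presented, the permutations define a right action of $\Gamma$.*

*Proof.* Choose a finite tuple $\mathbf b$ of blocks with trivial stabilizer in $\Gamma$. The frames of $M$ are its translates, and each frame is incident with the nodes of its first block. The rule $(\gamma\mathbf b)\cdot\delta=\gamma\delta\mathbf b$ is a regular right action that commutes with $\operatorname{Aut}(M)$. A finite set $\Sigma\subseteq\Gamma$ suffices to move any frame at a node to any frame at the same or an adjacent node. Since $M$ is connected, $\Sigma$ generates $\Gamma$.

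The blocks, the frames, and the action of each element of $\Sigma$ are described by invariant relations of bounded diameter. Tuples of a given length and diameter fall into finitely many orbits. By König's lemma, neighborhoods of some fixed radius distinguish these orbits. The relations are therefore defined by fixed local rules.

Apply these rules in $B$, using pooling to name the blocks. The incidence bounds, bijectivity, and the property of $\Sigma$ are local, so they hold in $B$. The same is true of any finite list of group relations. ∎

**Merges.** Along a uniform sequence with connected quotient, let $X$ be a smallest class. Start with $X$ and no edges. Add the edges of the quotient one at a time, each incident with a class already present. The components of the current lift are its *parts*, and each part meets $X$.

A step that decreases the number of parts is a *merge*. Its *merge graph* $F$ has the old parts as nodes. Two are adjacent if they are joined by a new edge or share a new neighbor.

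**Lemma 5.** *Every merge graph is regular of degree at most $\Delta=2a^2$. Its limit is tame, with $\Gamma$ finitely generated and virtually abelian. The number of merges is bounded.*

*Proof.* Let $W$ be the set of old parts. If the step adds no class, then $F$ is a minor and satisfies (F1) and (F2).

Otherwise it adds a class $Y$. By (U1), all its nodes are adjacent to the same number $d$ of parts. Since $|Y|\ge|W|$, (F1) gives $d\le2a$. Contract each node of $Y$ into a random adjacent part. Each edge of $F$ appears with probability at least $2/d$, so $F$ has at most $a^2|W|$ edges. To obtain (F2) for $F$, keep one witness in $Y$ for each edge, apply (F2) to the resulting bipartite minor, and replace each deleted witness by its adjacent parts.

In both cases $F$ is regular by (U1), which gives the degree bound.

Next we bound the growth. Let $v_r$ be the size of a ball of radius $r$. From each node, choose a uniform target in its ball and a uniform shortest path to that target. All balls of radius $2r$ are isomorphic, so the expected number of paths through a node is the same everywhere. It is therefore at most $r+1$.

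Apply (F2) with $\varepsilon=1/(4r+4)$. In expectation, at most $|W|/4$ paths meet the deleted set. If $v_r$ were at least twice the largest remaining component, at least $|W|/2$ would do so. Thus $v_r=O(r^2)$, and (F4) applies. A finite limit is tame with a single block.

It remains to count merges. All parts contain equally many nodes of $X$, and each merge at least doubles this number. Suppose it has reached $3h(h+1)\Delta^h$ and that $h$ more merges follow.

For the $i$-th of these merges, let $Y_i$ be the new class if there is one, and otherwise an end of the new quotient edge. In the first case every node of $Y_i$ is adjacent to at least two old parts. In the second case, by (U1), every node of $Y_i$ has a new edge to another part.

The edges by which classes first entered form a tree rooted at $X$. By Lemma 1, its subtree spanning $X,Y_1,\dots,Y_h$ has at least $|X|/(3h+3)$ disjoint sections. At least $h\Delta^h$ of them start in one part $K$ of the stage before these merges.

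Let $K_i$ be the part containing $K$ just before merge $i$. In the classes present at that time, these sections lie in $K_i$. Each section is adjacent to a neighbor $K_i'$ of $K_i$ in the merge graph. Some $h$ sections have the same list $K_1',\dots,K_h'$. These parts avoid the sections. They are also pairwise disjoint, because $K_i'\subseteq K_j$ for $i<j$. We obtain a $K_{h,h}$ minor, a contradiction. ∎

The next lemma ties every node to boundedly many nodes of $X$, however far from $X$ it lies.

**Lemma 6.** *There are a constant $t=t(h)$ and a procedure with the following property. Given a graph with a marked smallest class $X$, it either splits the graph, or assigns to each node whose component meets $X$ between $1$ and $t$ nodes of $X$ in that component.*

*Proof.* A coloring that is not equitable can be split. Otherwise, treat each class separately, using the lift of a shortest path to it from $X$. It is thus enough to serve the last layer of a layered graph in which $Y_0$ is smallest.

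Add the layers in order. Unless a layer splits, all its nodes meet equally many earlier components. Lemma 2 then allows at most $2a$ merges. We use induction on their number. With no merges, each component has exactly one node of $Y_0$, and pooling solves the task.

We will apply subroutines that may split to auxiliary graphs. These are arranged in layers, and each node after the first layer has a neighbor in the preceding one. To run a subroutine *with retries*, refine the layers to an equitable partition, choose a path of classes backward from the last layer to the first, and run it on the lift. If it splits, start again from that lift with the finer coloring. The graph shrinks at every retry, so this ends in success.

For the induction step, Lemma 3 lets us work along a uniform sequence. Let the last merge occur at layer $j$, with old parts $W$ and merge graph $F$. The components of $F$ correspond to those of the whole graph.

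*Step 1: choose owners.* We construct, in each layer $i\ge j$, a nonempty set of pairs $(y,w)\in Y_i\times W$, and call $w$ an *owner* of $y$. Each node will have boundedly many owners. If $w$ owns $y$, then either $i=j$ and $y$ is adjacent to $w$, or $w$ owns a neighbor of $y$ in the preceding layer.

By Lemmas 4 and 5, $F$ has a frame system with an action of a virtually abelian group $\Gamma$. Choose a subgroup $A\cong\mathbb Z^d$ of finite index $b$, and representatives $u$ of the cosets $Au$. Say that $\varphi u^{-1}$ is *near* $w$ if $\varphi$ is incident with $w$. Nearness has bounded degrees on both sides. Each component has at most $b$ orbits of $A$, and each of them contains a frame near every $w$ of that component.

Contract the parts in $W$ and name the $A$-orbits by pooling. Make one copy of each component for each of its orbits $o$. On this disjoint union, run the following subroutine with retries. By (U2), each layer of its input has at least $|W|$ nodes, while the first has at most $b|W|$. Number these layers from $0$.

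The subroutine first uses addresses to compute the kernel of $A$ on each orbit that occurs. It splits if these differ. Otherwise one finite abelian group $T$ acts regularly on all these orbits, and we write its action additively.

It now constructs subgroups $Z_0\le Z_1\le\cdots\le T$. Each node $y$ of layer $i$ receives a coset of $Z_i$ in the orbit $o$ of its copy.

In layer $0$, let $D(y)$ be the set of frames of $o$ near $y$. In later layers, let $D(y)$ be the union of the cosets of its neighbors in the preceding layer. Split unless these sets all have the same size, and then split unless they all have the same shape up to translation. Choose a set $D_0\subseteq T$ of this shape that contains $0$, and let $Z_i$ be its translation stabilizer. Give $y$ the coset
$$\{\varphi\in o: D(y)=\varphi+D_0\}\subseteq D(y).$$
For $i>0$ we have $Z_{i-1}\le Z_i$, because $D(y)$ is a union of cosets of $Z_{i-1}$. Keep an edge from the preceding layer to $y$ exactly when the coset of its earlier end lies in the coset of $y$. Split if the kept edges are not equitable.

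We check that all these sets are bounded. A component of the kept graph up to layer $i-1$ stays within one coset of $Z_{i-1}$. So $y$ has kept edges to at least $[Z_i:Z_{i-1}]$ such components. Lemma 2, applied to each initial segment, gives
$$\sum_{i\ge1}\bigl([Z_i:Z_{i-1}]-1\bigr)\le2ab,
\qquad\text{hence}\qquad |Z_i|\le2^{2ab}|Z_0|.$$
The same lemma, with all edges into layer $i$ included, gives $|D(y)|\le(2ab+1)|Z_{i-1}|$. In layer $0$, both $D(y)$ and $Z_0$ are bounded. Shapes can therefore be computed by addresses with linearly many tokens.

When the subroutine succeeds, let $w$ own $y$ if, in some copy, a kept path runs forward from $w$ to $y$. The coset of $y$ then contains a frame near $w$. Thus $y$ has boundedly many owners, and they can be propagated layer by layer. The required predecessor property holds by construction.

*Step 2: remove the last merge.* Keep the layers before $j$. Replace each later layer by its pairs $(y,w)$. Join $(y,w)$ to the pairs with the same owner over neighbors of $y$, and, in layer $j$, to the neighbors of $y$ in the part $w$.

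Each component of this graph is a copy of a subgraph of the original, and there is no merge from layer $j$ onward. Run the inductively given procedure with retries. By (U1) and (U2), the first $j$ layers remain whole, $Y_0$ remains smallest, and the last layer projects onto $Y_l$. Give each node of $Y_l$ the union of the outputs at its boundedly many copies. ∎

**Proof of Proposition 1.** We first work along a uniform sequence with connected quotient and smallest class $X$. We construct a frame system for the partition of $X$ by parts. Initially the parts are single nodes, and each is its own frame. By Lemma 5, it suffices to pass through one merge. Let $F$ be its merge graph, and let $c_0$ bound the old incidence degrees.

Fix $r\ge1$. For each old part $K$, take a copy of the union of the parts within distance $r$ of $K$ in $F$, together with the new nodes and edges that connect them. The disjoint union of these copies has linear size. Keep the old colors and, in the copy belonging to $K$, mark $K\cap X$.

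Apply Lemma 6, refining and repeating whenever it splits. The marked nodes correspond bijectively to $X$, so by (U1) they stay one class. By (U2) it remains a smallest class. We obtain sets
$$P_r(x,K)\subseteq K\cap X,\qquad 1\le|P_r(x,K)|\le t,$$
for all $x\in X$ whose part is within distance $r$ of $K$. The token cost depends on $r$, but $t$ does not.

Define a graph $B$ on $X$. Join two nodes if they have old frames that are equal or differ by one of the permutations. Also join $x$ to $P_1(x,K)$ for each part $K$ adjacent in $F$ to its own. There are $O(|X|)$ edges, so $B$ has bounded degree by (U1). Its components are the intersections of $X$ with the new parts.

For each $r$, color a pair $(x,x')$ at distance at most $r$ in $B$ by two items. Let $K,K'$ be the old parts of $x,x'$.

- The first item is the orbit of $(K,K')$ in the limit of $F$, read from a sufficiently large neighborhood.
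- The second is the least $j$ such that $\varphi[j]$ is incident with $x'$, for some old frame $\varphi$ incident with a node of $P_r(x,K')$.

Fix $x$ and a color. Since the limit of $F$ is tame, the number of possible $K'$ is bounded independently of $r$. For each $K'$, there are at most $tc_0^2$ possible nodes $x'$.

In the colored limit of $B$, a node stabilizer $H$ therefore has orbits of uniformly bounded size. These sizes are the indices in (F5), which gives a normal subgroup $N$. The orbits of $N$ are finite blocks. The stabilizer of a block in the induced group is a quotient of the finite group $HN/N$. So the limit is tame, and Lemma 4 gives the new frame system.

Lemma 3 now provides one procedure that, on any input with connected quotient, either splits it or builds a frame system for the partition of $X$ by components. On an arbitrary input, apply this procedure and Lemma 6 to each component of the quotient. After any split, refine the coloring and restart. There are fewer than $n$ restarts.

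Finally, let $X$ be the union of the chosen smallest classes. For $x\in X$, let $p(x)$ be its incident frames. For any other node, take the frames of the nodes assigned to it by Lemma 6. ∎

### A.3 Proof of Proposition 2 (Section 3.2)

For a set $A$ of classes, let $f(A)$ be the total size of the classes in $N(A)$.

**Lemma 7.** *In the setting of Proposition 2, there is $s=s(\kappa,c)\ge c$ such that every class $Y$ with $|Y|>s$ lies in a source-free set $A$ with $f(A)\le s$.*

*Proof.* Suppose first that the treewidth is at most $\kappa$. Put $b=2c(\kappa+1)$ and $s=2b^2$. There is a set $Q$ of at most $b$ nodes such that each component left after deleting $Q$ contains at most $|Y|/(2c)$ nodes of $Y$. To find it, repeatedly choose a lowest bag whose subtree contains more than this many remaining nodes of $Y$, add the bag to $Q$, and discard the subtree.

Consider a path in the quotient from a source to $Y$. The source meets at most $c$ of these components. So a random section meets $Q$ with probability at least $1/2$. Some class on the path must therefore meet $Q$ and have size at most $2b$. All such classes have total size at most $2b^2$. Delete them, and let $A$ be the component of $Y$ in the remaining quotient.

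Now suppose the graph is $K_{3,\kappa}$-minor-free, and put $s=2\kappa c^3$. Let $V$ be a class with $|V|\ge\kappa c^3$. Assume there are three paths from $V$ to sources, disjoint except at $V$. After removing $V$, the lift of each has at most $c$ components. Every node of $V$ is adjacent to a component of each lift. Some $\kappa$ nodes share the same three components, which gives a forbidden minor. By Menger's theorem, $V$ therefore lies in a connected source-free set with at most two neighboring classes.

Choose a maximal such set $A$ containing $Y$. Suppose some $V\in N(A)$ has size at least $\kappa c^3$, and take such a set $A'$ for $V$. We claim that $A\cup A'$ also has at most two neighbors.

This is clear unless $N(A)=\{V,V'\}$ with $V'\notin A'\cup N(A')$. In that case, a path from $V$ through $A$ to $V'$ meets $N(A')$ inside $A$. So at most one member of $N(A')$ remains a neighbor of the union, along with $V'$.

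The claim contradicts maximality. Hence every neighbor of $A$ has size below $\kappa c^3$, and $f(A)\le s$. ∎

**Proof of Proposition 2.** We use the uncrossing argument for isolating cuts; see [24]. Call a class *large* if its size exceeds $s$. The function $f$ is submodular. Among the source-free sets containing a large class $Y$, it therefore has a unique inclusion-minimal minimizer $A_Y$. Lemma 7 gives $f(A_Y)\le s$, so no neighbor of $A_Y$ is large.

Let $A=A_Y$ and $A'=A_{Y'}$. If $Y'\in A$, then $f(A\cup A')\ge f(A)$, and submodularity gives $f(A\cap A')\le f(A')$. Hence $A'\subseteq A$. The case $Y\in A'$ is symmetric.

Otherwise put
$$D=A\setminus(A'\cup N(A')),\qquad D'=A'\setminus(A\cup N(A)).$$
These sets contain $Y$ and $Y'$, respectively. Every neighbor of $D$ or $D'$ lies in $N(A)\cup N(A')$, and every neighbor of both lies in $N(A)\cap N(A')$. Thus $f(D)+f(D')\le f(A)+f(A')$. Minimality gives $D=A$ and $D'=A'$, so $A$ and $A'$ are disjoint and nonadjacent.

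The maximal sets among the $A_Y$ are the required pockets. ∎

### A.4 Proof of Proposition 3 (Section 3.3)

Choose $q$ so large that the $q\times q$ grid with both diagonals in every square contains a $K_{h,h}$ minor. Such a $q$ exists because the diagonals realize the crossings of a drawing. Let $\Pi$ be the planar graph obtained from the $q\times q$ grid by adding a center to each square, adjacent to its four corners.

For any $r'$, a sufficiently large wall has a minor model of $\Pi$ in which the branch set of every grid vertex contains a wall of size $r'$. To see this, attach such walls to the grid vertices and apply (F3). Call these branch sets *cells*.

For a connected subgraph $U$ of the given wall that contains a cycle, let $\nu(U)$ be the number of components of its lift. Then $1\le\nu(U)\le s$, and $\nu$ cannot decrease on passing to a smaller such subgraph. Whenever a cell has a larger value of $\nu$ than the surrounding wall, descend to the wall inside that cell. This happens fewer than $s$ times. For large enough $r$, we thus reach a wall $U$ with a model of $\Pi$ whose cells all have the value $\nu(U)$.

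Let $L$ be a largest component of the lift of $U$. The classes restrict to an equitable partition of $L$, and each cell lifts to a connected subgraph of $L$.

Suppose every class has at least two nodes in $L$. Since a wall has maximum degree three, the center of each square provides a tree made of a central path with two legs at each end. The four legs lead to the four surrounding cells.

If the two legs at one end lead to opposite cells, the two diagonals are disjoint paths in the quotient, and we lift them. Otherwise, Lemma 1 gives two disjoint sections of the central path in $L$. Extend one along the legs of the first diagonal, and the other along the legs of the second. In both cases the diagonals are realized disjointly.

The sides of the grid lift as well. Contracting the lifts of the cells gives the grid with all diagonals as a minor of $L$, a contradiction.

Hence some class $Y$ has exactly one node in $L$. Each component contains the same fraction of every class, and $L$ is largest, so every component contains exactly one node of $Y$. Any cycle of $U$ through $Y$ now has the required property. ∎
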